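\documentclass[12pt,onecolumn,conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Cp}{C^{\mathrm{prefix}}}

\begin{document}
\title{On the Generation of Optimal Symmetric Fix-Free Codes from the Root Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric fix-free code is a set of palindromes none of which is a prefix of another. Tabatabaei Yazdi and Savari showed that, up to bitwise complementation, every such binary code which is optimal for a source with $n\geq 3$ symbols of positive probability can be reached from one fixed code in $O(n^2)$ steps. A step replaces a codeword by its minimal palindromic extensions and retains $n$ shortest words, with a free choice among ties. We give a short, self-contained proof of this theorem from a single exchange lemma. The same construction describes the shortest sequences of steps, and a separate argument shows that they have at most $n-1$ steps.
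\end{abstract}

\section{Introduction}

One bit error can make the decoder of a variable length code lose synchronization. Some of the damage can be avoided if the data can also be decoded from the far end, and this is the purpose of {\em fix-free} codes, in which no codeword is a prefix or a suffix of another. Takishima, Wada and Murakami \cite{twm} considered the {\em symmetric} fix-free codes, whose codewords are palindromes. For these the two conditions coincide.

Optimal symmetric fix-free codes have mostly been found by search. Huang, Wu and Han \cite{hwh} use an $A^*$-based algorithm for a given source, and Savari, Tabatabaei Yazdi, Abedini and Khatri \cite{stak} use Boolean satisfiability to treat all sources of a given size. Tabatabaei Yazdi and Savari \cite{ts} obtained a structural description, which is the main result of their paper. We state it here in words and give the formal definitions in Sections~2 and~3.

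\begin{theorem}\label{thm:main}
\cite[Thm.~5]{ts}
Let $n\geq3$, and let $C_n$ be a binary symmetric fix-free code which is optimal for a source with $n$ symbols of positive probability and does not contain the word $1$. Then $C_n$ can be obtained from the $n$-word code $\{0,\ 11,\ 101,\ 1001,\ \dots\}$ in $O(n^2)$ steps. Each step replaces one word by its neighboring palindromes of length at most $n$ and then keeps $n$ shortest words, with ties broken suitably.
\end{theorem}

The proof in \cite{ts} begins with the bound of \cite[Thm.~2.5]{stak}, by which the codewords have length at most $n$. It builds a sequence of codes for a weaker operation which may keep any $n$ words. It then corrects the first step that fails to keep the shortest words, reconstructs the remainder of the sequence \cite[Lemma~6]{ts}, and repeats. Most of the work lies in the reconstruction. We know of no other proof. Our comparisons and numbering refer to the arXiv text of \cite{ts}; we have not seen the journal version.

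In Section~3 we construct the sequence in one pass, with no weaker operation and nothing to correct. The point is that if every codeword of $C_n$ has a prefix among the available words, then keeping $n$ shortest words can always preserve this property. The same lemma yields the length bound of \cite{stak}, so no outside result is needed. Both ingredients occur in \cite{ts}. The prefix property is maintained for the weaker operation in its Theorem~4, and an exchange of one codeword, with a favorable choice among ties, is used inside its Lemma~6. Our contribution is to see that the exchange can be applied directly at every step. Golin and Young \cite{gy} earlier used related exchanges, and an operation which expands a leaf and keeps the $n$ shallowest leaves, for equiprobable words with unequal letter costs.

Section~4 is not needed for Theorem~\ref{thm:main}. There we read off from our construction the description of shortest sequences in \cite[Lemma~7 and Thm.~8]{ts}. We also lower the number of steps in Theorem~\ref{thm:main} to $n-1$; a comment in \cite{ts} suggested $O(n\log n)$.

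\section{Preliminaries}

Throughout, $n\geq3$, palindromes are nonempty binary strings, and $|w|$ is the length of $w$. Two strings are {\em incomparable} if neither is a prefix of the other. Since any two prefixes of one string are comparable,
\begin{equation}
\mbox{a string incomparable with $v$ is incomparable with every extension of $v$.}
\label{eq:inc}
\end{equation}
A symmetric fix-free code, or simply a {\em code}, is a finite or infinite set of pairwise incomparable palindromes.

We use the notation of \cite{ts}. An $n$-word code cannot contain both $0$ and $1$, so after complementing all bits if necessary it does not contain $1$. Among the $n$-word codes without the word $1$, let $\mathbb{S}_n$ be the set of those whose words have length at most $n$, and let $\mathbb{O}_n$ be the set of optimal ones. Here {\em optimal} means that, for some source with $n$ positive probabilities, the code has the least expected length among all $n$-word codes. (A symbol of probability zero could be given an arbitrarily long codeword.) We use only the following immediate consequence of optimality:
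\begin{equation}
\mbox{if $c\in C_n\in\mathbb{O}_n$ and a palindrome $w$ is incomparable with all of $C_n\setminus\{c\}$, then $|w|\geq|c|$.}
\label{eq:opt}
\end{equation}

Let $s_1=0$ and $s_i=10^{i-2}1$ for $i\geq2$, so that $|s_i|=i$. The {\em root code} is $R_n=\{s_1,\dots,s_n\}$, and we put $R_\infty=\{s_1,s_2,\dots\}$. The set ${\cal N}(\sigma)$ of {\em neighboring palindromes} of $\sigma$ consists of the palindromes whose longest proper palindromic prefix is $\sigma$. Those of length at most $n$ form ${\cal N}_n(\sigma)$. For a code $S$ and $\sigma\in S$, write
\[
S[\sigma]=(S\setminus\{\sigma\})\cup{\cal N}_n(\sigma).
\]
The next lemma collects two elementary observations from \cite[Sec.~2]{ts}.

\begin{lemma}\label{lem:basic}
(a) Every palindrome other than $1$ has exactly one prefix in $R_\infty$. In particular, $R_\infty$ is a code.
(b) If $S$ is a code and $\sigma\in S$, then $S[\sigma]$ is a code.
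\end{lemma}
\begin{IEEEproof}
(a) If the palindrome begins with $0$, the prefix is $s_1$. Otherwise it begins and ends with $1$, and the prefix is $s_i$, where $i$ is the position of its second $1$.

(b) By definition no word of ${\cal N}(\sigma)$ is a proper prefix of another. By (\ref{eq:inc}), each is incomparable with the words of $S\setminus\{\sigma\}$.
\end{IEEEproof}

\section{Generating Optimal Symmetric Fix-Free Codes}

A {\em set of $n$ shortest words} of a code $T$ is an $n$-word subset such that no omitted word is shorter than a retained one. For $S,S'\in\mathbb{S}_n$ and $\sigma\in S$, we write $S\overset{\sigma}{\Rightarrow}S'$, or just $S\Rightarrow S'$, if $S'$ is a set of $n$ shortest words of $S[\sigma]$. As in \cite{ts}, any choice among ties is allowed.

We say that a code $T$ {\em covers} $C_n$ if every codeword of $C_n$ has a prefix in $T$. This prefix is unique, because $T$ is a code.

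\begin{lemma}\label{lem:exchange}
Let $C_n\in\mathbb{O}_n$ have maximum codeword length $L$, and let $T$ be a code with at least $n$ words which covers $C_n$. Then at most $n-1$ words of $T$ are shorter than $L$, and some set of $n$ shortest words of $T$ covers $C_n$.
\end{lemma}
\begin{IEEEproof}
Write $C_n=\{c_1,\dots,c_n\}$ with $|c_n|=L$, and let $t_i$ be the prefix of $c_i$ in $T$. By (\ref{eq:inc}), a word $t\in T\setminus\{t_1,\dots,t_{n-1}\}$ is incomparable with $c_1,\dots,c_{n-1}$. Hence $|t|\geq L$ by (\ref{eq:opt}), which proves the first claim.

The set $A=\{t_1,\dots,t_n\}$ covers $C_n$ and has at most $n$ words. Its words have length at most $L$, while all other words of $T$ have length at least $L$. Adding $n-|A|$ shortest words of $T\setminus A$ to $A$ therefore gives a set of $n$ shortest words of $T$.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}, which in this notation reads as follows.

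\begin{theorem}\label{thm:chain}
Let $C_n\in\mathbb{O}_n$. For some $m\leq\sum_{c\in C_n}(|c|-1)\leq n(n-1)$ there are codes $S^{(0)},\dots,S^{(m)}\in\mathbb{S}_n$ with
\[
R_n=S^{(0)}\Rightarrow S^{(1)}\Rightarrow\dots\Rightarrow S^{(m)}=C_n .
\]
\end{theorem}
\begin{IEEEproof}
The code $R_\infty$ covers $C_n$ and has exactly one word of each length. Lemma~\ref{lem:exchange} with $T=R_\infty$ thus shows that $L\leq n$ and that $R_n$ covers $C_n$.

Suppose that $S\in\mathbb{S}_n$ covers $C_n$ and $S\neq C_n$. Both have $n$ words, so some codeword is missing from $S$ and has a proper prefix in $S$. Take any $\sigma\in S$ which is a proper prefix of a codeword. Then $\sigma\notin C_n$, so every codeword beginning with $\sigma$ has a next longer palindromic prefix, possibly itself. That prefix lies in ${\cal N}_n(\sigma)$ because $L\leq n$. Hence the code $S[\sigma]$ covers $C_n$ and has at least $n$ words. By Lemma~\ref{lem:exchange}, some set $S'$ of $n$ shortest words of $S[\sigma]$ covers $C_n$. The words of $S[\sigma]$ differ from $1$ and have length at most $n$, so $S'\in\mathbb{S}_n$ and $S\overset{\sigma}{\Rightarrow}S'$.

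Start from $R_n$ and repeat this step as long as the current code is not $C_n$. Consider the sum, over $c\in C_n$, of the length of the prefix of $c$ in the current code. A step increases the terms for codewords beginning with $\sigma$ and leaves the others unchanged. The sum is initially at least $n$ and never exceeds $\sum_{c\in C_n}|c|\leq n^2$. So $C_n$ is reached within the stated number of steps.
\end{IEEEproof}

{\em Comment:} Optimality entered only through (\ref{eq:opt}). This theorem and those below therefore hold for every $n$-word code without the word $1$ in which no single codeword can be exchanged for a shorter palindrome.

\section{Shortest Transformations to Optimal Symmetric Fix-Free Codes}

Fix $C_n\in\mathbb{O}_n$. A {\em transformation} is a sequence
$R_n\overset{\pi_1}{\Rightarrow}S^{(1)}\overset{\pi_2}{\Rightarrow}\dots\overset{\pi_m}{\Rightarrow}S^{(m)}=C_n$,
and $\pi_1,\dots,\pi_m$ are its {\em replaced words}. Let $\Cp$ consist of all proper palindromic prefixes of codewords, apart from $1$. An ordering of $\Cp$ is {\em admissible} if no word is a prefix of an earlier one. The freedom to choose $\sigma$ in the preceding proof gives the following form of \cite[Lemma~7 and Thm.~8]{ts}.

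\begin{theorem}\label{thm:order}
For $C_n\in\mathbb{O}_n$, the lists of replaced words of the shortest transformations are exactly the admissible orderings of $\Cp$.
\end{theorem}
\begin{IEEEproof}
Consider any transformation. Each of its codes covers all the later ones. Since $S^{(j)}$ contains no prefix of $\pi_j$, neither does any later code. Thus the replaced words are distinct, lie outside $C_n$, and none is a prefix of an earlier one.

Let $\sigma\in\Cp$ be a prefix of $c\in C_n$, and let $\sigma=u_0,u_1,\dots,u_k=c$ be the successive palindromic prefixes of $c$ from $\sigma$ on. For $j\geq1$ we have $u_j\notin R_n$ by Lemma~\ref{lem:basic}(a), so $u_j$ can appear only when $u_{j-1}$ is replaced. As $c$ does appear, each of $u_{k-1},\dots,u_0$ is replaced. So every transformation replaces all of $\Cp$.

It remains to realize an arbitrary admissible ordering $\pi_1,\dots,\pi_m$. We run the construction of Theorem~\ref{thm:chain} and maintain this property: after $j$ steps, the prefix of each $c\in C_n$ in the current code is its shortest palindromic prefix outside $\{1,\pi_1,\dots,\pi_j\}$. For $j=0$ it follows from Lemma~\ref{lem:basic}(a). Suppose it holds for some $j<m$. Applied to a codeword beginning with $\pi_{j+1}$, it shows by admissibility that $\pi_{j+1}$ is in the current code, so we may take $\sigma=\pi_{j+1}$. The codewords beginning with $\sigma$ pass to their next palindromic prefixes, which by admissibility are not among $\pi_1,\dots,\pi_{j+1}$. The other codewords keep their prefixes. Hence the property holds for $j+1$. For $j=m$ it says that the current code is $C_n$.
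\end{IEEEproof}

A shortest transformation therefore has $|\Cp|$ steps. To bound this number we need one fact about palindromes. The inequality in its proof is known; see \cite[Lemma~4(1)]{fgkk}.

\begin{lemma}\label{lem:peel}
Let $\tau=\sigma y\in{\cal N}(\sigma)$, and let $x$ be the reversal of $y$, so that also $\tau=x\sigma$. Every palindrome $w$ with $\tau$ as a proper prefix has the form $w=xw'y$, where $w'$ is a palindrome beginning with $\sigma$.
\end{lemma}
\begin{IEEEproof}
The word $w$ begins and ends with $\tau$. If these two occurrences overlap, their common part is centered in $w$, so it is a palindrome. It is also a proper prefix of $\tau$, so its length is at most $|\sigma|$. Whether or not they overlap, we get $|w|\geq2|\tau|-|\sigma|=|x|+|\sigma|+|y|$. Deleting $x$ from the front of $w$ and $y$ from the back thus leaves a palindrome beginning with $\sigma$.
\end{IEEEproof}

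\begin{theorem}\label{thm:linear}
Let $C_n\in\mathbb{O}_n$. For every $\sigma\in\Cp$, at least two words of ${\cal N}(\sigma)$ are prefixes of codewords. Consequently a shortest transformation has at most $n-1$ steps.
\end{theorem}
\begin{IEEEproof}
Suppose instead that all codewords beginning with $\sigma$ begin with the same $\tau\in{\cal N}(\sigma)$. Write $\tau=x\sigma=\sigma y$ as in Lemma~\ref{lem:peel}. For $k\geq0$ put $z_k=x^k\sigma=\sigma y^k$. These words are pairwise comparable, and $xz_ky=z_{k+2}$.

A codeword which does not begin with $\sigma$ is incomparable with $\sigma$, since it would otherwise be a proper prefix of another codeword. So by (\ref{eq:opt}) at least two codewords begin with $\sigma$. They are incomparable, and hence one of them, say $c$, is none of the $z_k$. In particular, $\tau=z_1$ is a proper prefix of $c$.

Starting from $c$, apply Lemma~\ref{lem:peel} repeatedly, passing from $w$ to $w'$, for as long as $\tau$ is a proper prefix of the current word. This ends with a palindrome $v$ which is shorter than $c$, begins with $\sigma$, and does not have $\tau$ as a proper prefix. Because $xz_ky=z_{k+2}$, the word $v$ is none of the $z_k$, so $v\neq\sigma$ and $v\neq\tau$. As $\tau\in{\cal N}(\sigma)$, it follows that $v$ is not a prefix of $\tau$ either. Thus $v$ is incomparable with $\tau$, and by (\ref{eq:inc}) with every codeword beginning with $\sigma$. The other codewords are incomparable with $\sigma$, and so with $v$. Since $|v|<|c|$, this contradicts (\ref{eq:opt}).

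Finally, let $m=|\Cp|$. Form a forest on the $m+n$ words of $\Cp\cup C_n$ in which the children of $\sigma$ are the vertices lying in ${\cal N}(\sigma)$. It has at most $m+n-1$ edges, and we have just shown that it has at least $2m$. Hence $m\leq n-1$.
\end{IEEEproof}

\end{document}
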